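\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\hel}{\mathsf h}
\newcommand{\MM}{\mathsf M}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{formalone}{Theorem 1 (Formal)}
\newtheorem*{formaltwo}{Theorem 2 (Formal)}

\title{Cross-Learning without Contexts:\\
Nearly Tight Bounds for Public Forecasts with Graphical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidding platform publishes estimated winning probabilities, advertisers bid
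according to preferences that they keep private, and the platform sees only the
censored outcomes of their bids. If a single learner saw each context, knew the
losses, and chose the arms, this would be a cross-learning contextual bandit with
graphical feedback. Its optimal regret is $\widetilde\Theta(\sqrt{\alpha T})$,
where $\alpha$ is the independence number of the graph. We show that none of
these three abilities is needed. One public forecast per round, followed
myopically by agents with hidden i.i.d.\ types and unknown loss functions, gives
the population regret $\widetilde O(\sqrt{\alpha T})$ against the best arm of each
type. The bound holds with high probability, against adaptive adversaries, on
every strongly observable graph, and for arbitrary sets of types and outcomes. We
assume only a known best and worst outcome for each arm, common to all types. The
main tool is a reduction to full information that uses no importance weights: it
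keeps the last observed outcome of each arm and lets it fade. When agents may
disagree even about the best outcome, a dependence on the number $d$ of outcomes
is unavoidable. In that case we prove that, with $K$ arms and bandit feedback,
some forecaster still guarantees swap regret $\widetilde O(K^{3/2}d^2\sqrt T)$ to
every hidden population.
\end{abstract}

\section{Introduction}

The party that collects data is often not the party that makes decisions. Consider
a platform that publishes, for each bid, an estimated probability of winning a
first-price auction. An advertiser combines these estimates with a private value
and a private attitude to risk, and then bids. The platform learns what that bid
reveals, including the outcome of every higher bid. Its forecasts therefore
determine its future data, through the choices of a population that it cannot see.

Review sites and credit scores work in the same way. A product is reviewed only if
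someone buys it, and repayment is observed only if a lender approves the loan.
Users weigh outcomes differently, and none of them explores for the benefit of the
next.

If one learner holds all the information, this is a cross-learning contextual
bandit with graphical feedback \citep{Bal19,Han25}. The user's type is the context,
and a directed graph specifies which arms each action reveals. \citet{HH25} proved
that, for i.i.d.\ contexts and oblivious losses, a learner can compete with the
best policy at expected regret $\widetilde O(\sqrt{\alpha T})$. Here $\alpha$ is the
independence number of the graph. Their learner observes every context, knows the
loss that an observed outcome causes in every context, and selects the arm itself.

We study a \emph{forecaster} who has none of these abilities. In each of $T$ rounds
it publishes a distribution over outcomes for each of $K$ arms. An agent of a
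hidden random type plays the arm that looks best under that forecast. The
forecaster knows neither the law of the types nor their loss functions.

Can one public forecast do as well as the fully informed learner? If every outcome
is revealed, forecasting for unknown agents is the subject of U-calibration
\citep{KPST23}. Censoring creates a new difficulty. The usual correction for missing
data divides by the probability of observing an arm. That probability now depends
on unknown preferences, changes every round, and can be very small. The forecaster
can neither compute it nor force an arm to be played.

Call the problem \emph{anchored} if each arm has a known best outcome and a known
worst outcome, common to all types. Winning and losing at a given bid are an
example. Types may disagree arbitrarily about the other outcomes and about how arms
compare.

\begin{theorem}[Informal]\label{thm:main}
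In every anchored problem with a strongly observable graph, a simple forecaster
gives the hidden population regret $\widetilde O(\sqrt{\alpha T})$ with high
probability, even against an adaptive adversary. The bound does not depend on the
number of types or outcomes.
\end{theorem}

The rate is optimal up to logarithms already for one known type. The theorem
contains the result of \citet{HH25}: take the outcome of an arm to be its vector of
losses in all contexts. Our forecaster never inspects an outcome. It only reweights
past outcomes according to when arms were observed, so the outcomes could be reviews
in a language that it cannot read. About the graph it needs only $\alpha$ and the
set of self-loops.

Theorem~\ref{thm:main} leaves two concerns. Tastes may conflict, so that no outcome
is best for everyone. Also, an agent might gain by systematically replacing the arm
that the forecast suggests with another. The second theorem addresses both.

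\begin{theorem}[Informal]\label{thm:swap}
Suppose there are $d$ outcomes, the outcome of the played arm is observed, and the
adversary is oblivious. With no assumption on preferences, some forecaster
guarantees swap regret $\widetilde O(K^{3/2}d^2\sqrt T)$ in expectation to every
hidden population.
\end{theorem}

Theorem~\ref{thm:swap} is an existence result, and we do not claim that its powers
of $K$ and $d$ are optimal. Some polynomial dependence on $d$ is necessary
(Proposition~\ref{prop:lower}).

\paragraph{Contributions.}
First, we reduce graphical feedback to full information for every slowly varying
decision rule, without using observation probabilities
(Theorem~\ref{thm:transfer}). Second, we construct one forecast under which the best
responses of all types vary slowly, and obtain the optimal rate in $\alpha$ and $T$.
Third, we prove an information inequality that controls selection by hidden types.
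It yields $\sqrt T$ swap regret under conflicting preferences.

\subsection{Technical Overview}

\paragraph{Waiting times as importance weights.}
For each arm we keep a \emph{record}, its last observed outcome, and count the
record once in every round. If the arm is observed with probability $w$, an
observation stays on record for about $1/w$ rounds. It thus receives its importance
weight although nobody knows $w$. The weight arrives in installments of size at most
one. A rule with a small learning rate therefore changes its probabilities by a
factor close to one in every round, on every sample path. This keeps $w$ nearly
constant during the wait, which is what makes the weight accurate.

\paragraph{Fading and arms without self-loops.}
The remaining drift of $w$ causes an error whose sign we do not control. We dominate
it by letting the record fade, at a slightly faster rate, toward an anchor. Arms with
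self-loops fade toward their best outcome. An arm without a self-loop goes unobserved
exactly when it is played, so it fades toward its worst outcome. One summation by
parts handles both cases.

\paragraph{One perturbation for all types.}
The forecast averages the records and adds random amounts of the two anchors. Each
type that best responds is then following a perturbed leader. The size of its
perturbation is unknown, differs between arms, and may be zero. However, the loss
ranges of all arms that a type can ever choose share a common point. After this point
is subtracted, each arm's loss is bounded by its own range, which also sets the scale
of its perturbation.

\paragraph{Conflicting preferences.}
Without anchors there is no direction in which to fade. We pass to the Bayesian game
and publish the posterior mean, occasionally moving one arm toward one outcome. The
population is too complex to be learned accurately. We instead track information
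about $m$ imaginary agents drawn from it. For an arm chosen with probability $\rho$,
about $1/\rho$ such agents suffice to undo the selection bias. Their entropy grows
like $1/\rho$, but the arm carries weight only $\rho$, and the two factors cancel.

\subsection{Related Work}

\paragraph{Feedback graphs and cross-learning.}
\citet{MS11} introduced feedback graphs, and \citet{Alon15} determined their minimax
rates. Cross-learning is due to \citet{Bal19}; \citet{Han25} and \citet{Wen24}
combined it with graphs. \citet{SZ23} handled an unknown context distribution through
frozen policies, rejection sampling, and frequency estimates, and \citet{HH24} gave a
high-probability analysis. The closest work is \citet{HH25}, which extends that method
to strongly observable graphs. These algorithms evaluate the policy at observed
contexts, which a forecaster cannot do. Our use of pessimism for arms without
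self-loops follows \citet{Luo23} and \citet{HH25}.

\paragraph{Forecasting for unknown agents.}
\citet{KPST23} and \citet{LSS24} bound the regret of every agent who best responds to
a forecast. We borrow their use of perturbed empirical frequencies, which builds on
\citet{KV05}. \citet{RS24} and \citet{HW24} study swap regret. In these works the
outcome is revealed whatever the agent does. Incentivized exploration \citep{KMP14}
does let the agents generate the data. It has been studied for heterogeneous Bayesian
agents \citep{IMSW19}, for disclosure of past data with stochastic rewards
\citep{IMSW20}, and without knowledge of priors \citep{RBR26}. We know of no earlier
$\sqrt T$ guarantee that combines adversarial outcomes, unknown loss functions, and
censoring by hidden types.

\paragraph{Estimators and information arguments.}
Geometric resampling \citep{NB16} estimates an inverse probability by a simulated
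waiting time. Federated optimization reuses stale updates \citep{Gu21} and estimates
participation rates from gaps between appearances \citep{WJ24}. Our fading plays the
role of implicit exploration \citep{Kocak14,Neu15}. Multiplicative stability is used
as an analytical tool by \citet{Abernethy19}, and \citet{LST18} give a reduction to
full information that uses known observation probabilities. The proof of
Theorem~\ref{thm:swap} follows the minimax and information approach of \citet{RVR16}
and \citet{BDKP15}, with exploration rates in the spirit of \citet{AL99}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

Let $K,T\ge2$ and $\iota=\ln(2KT)$. The feedback graph $G$ is a directed graph on
$[K]$ with neighborhoods $\Nin(a)$ and $\Nout(a)$ and independence number $\alpha$.
Let $S$ be the set of arms with self-loops and $\bar S=[K]\setminus S$. We assume
strong observability: $\Nin(a)=[K]\setminus\{a\}$ for all $a\in\bar S$. For a vector
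$p$ we write $p(V)=\sum_{a\in V}p(a)$.

Outcomes lie in a set $\Y$. A \emph{type} $c$ consists of a loss function
$\ell_c:[K]\times\Y\to[0,1]$ and a fixed order of the arms for breaking ties. We
extend $\ell_c(a,\cdot)$ linearly to finitely supported measures, and write $[y]$ for
the point mass at $y$. Types have an unknown law $\nu$. Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary selects $y_t\in\Y^K$, possibly depending on earlier rounds.
\item The forecaster publishes a probability distribution $f_t(a)$ on $\Y$ for each
arm $a$. It may randomize.
\item A fresh type $c_t\sim\nu$ plays $A_t=\arg\min_a\ell_{c_t}(a,f_t(a))$.
\item The forecaster sees $A_t$ and $y_t(a)$ for $a\in\Nout(A_t)$. It does not see
$c_t$.
\end{enumerate}

Let $\ell_{t,c}(a)=\ell_c(a,y_t(a))$. Let $p_{t,c}(a)$ be the probability, given the
past, that type $c$ would play $a$ in round $t$. For a family $\Phi$ of maps from
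$[K]$ to itself, define
\[
\Reg_T(\Phi)=\E_{c\sim\nu}\Big[\max_{\phi\in\Phi}\sum_{t=1}^T\sum_a p_{t,c}(a)
\big(\ell_{t,c}(a)-\ell_{t,c}(\phi(a))\big)\Big].
\]
Only the type is averaged here, so $\Reg_T(\Phi)$ is a random variable. We write
$\Reg_T$ when $\Phi$ consists of the $K$ constant maps. Every policy $\pi$ from types
to arms satisfies
\[
\E\sum_t\big(\ell_{t,c_t}(A_t)-\ell_{t,c_t}(\pi_{c_t})\big)\le\E\,\Reg_T .
\]

The problem is \emph{anchored} if the forecaster knows outcomes $y^+(a),y^-(a)$ with
\[
\ell_c(a,y^+(a))\le\ell_c(a,y)\le\ell_c(a,y^-(a))
\qquad\text{for all }c,a,y .
\]
Cross-learning with $M$ contexts is the anchored problem with $\Y=[0,1]^M$,
$\ell_c(a,y)=y_c$, $y^+=\mathbf 0$, and $y^-=\one$. For $M=1$, a forecaster together
with its agent is a graphical bandit algorithm. Hence regret $\Omega(\sqrt{\alpha T})$
is unavoidable for $T\ge K^3$ \citep[Theorem 1]{Alon15}.

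\section{Algorithm}\label{sec:algorithm}

Sections~\ref{sec:algorithm} and~\ref{sec:analysis} concern anchored problems. We
introduce the record in the ordinary cross-learning model and then remove the
learner's knowledge.

\subsection{Warm-up: known contexts and loss functions}

Define the \emph{default} outcome by $o(a)=y^+(a)$ for $a\in S$ and $o(a)=y^-(a)$ for
$a\in\bar S$. Given a fading rate $\gamma$, set $R_1(a)=[o(a)]$ and
\begin{equation}\label{eq:record}
R_{t+1}(a)=\gamma\,[o(a)]+(1-\gamma)\cdot
\begin{cases}
[y_t(a)],&a\in\Nout(A_t),\\
R_t(a),&\text{otherwise}.
\end{cases}
\end{equation}
The \emph{record losses} $\widehat\ell_{t,c}(a)=\ell_c(a,R_t(a))$ lie in $[0,1]$ and
are available before round $t$. A learner who knows $\ell_c$ can pass them to a
full-information algorithm for context $c$, and play $A_t\sim p_{t,c_t}$.

\begin{proposition}\label{prop:warm}
Let $T\ge4\alpha$, $\gamma=1/\sqrt{\alpha T}$, and
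$p_{t,c}(a)\propto\exp\big(-\frac{\gamma}{20}\sum_{s\le t}\widehat\ell_{s,c}(a)\big)$.
Then $\E\,\Reg_T=O(\iota\sqrt{\alpha T})$.
\end{proposition}

Thus exponential weights on the record already attains the rate of \citet{HH25},
without epochs, rejection sampling, or explicit exploration.

\subsection{From known to hidden}

The update \eqref{eq:record} uses neither contexts nor losses. The warm-up needs them
only to compute $p_{t,c_t}$. We leave that step to the agents. Since they best respond
deterministically, the randomness must be placed in the forecast.

We give each arm $n$ fictitious observations, divided at random between its two
anchors. All arms receive the same total mass, so normalizing to probability
distributions changes no agent's ranking of the arms.

\subsection{Algorithm statement}

A standard logistic variable $Z$ satisfies $\Pr(Z>z)=1/(1+e^z)$.
Algorithm~\ref{alg:main} uses it to divide the fictitious observations. With $d$
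possible outcomes, it needs $O(Kd)$ memory and time per round.

\begin{algorithm}[ht]
\caption{Forecasting from a fading record}\label{alg:main}
\textbf{Input:} Parameters $\gamma,\eta,n>0$, the anchors, and the set $S$.\\
Set $R_1(a)=[o(a)]$ for every $a$.\\
\For{$t=1,\ldots,T$}{
  Draw independent standard logistic variables $Z_t(a)$, $a\in[K]$.\\
  Let $\xi_t(a)$ be $n/2+Z_t(a)/\eta$, clipped to $[0,n]$.\\
  Publish $\displaystyle f_t(a)=\frac{1}{t+n}\Big(\sum_{s\le t}R_s(a)
  +\xi_t(a)[y^-(a)]+(n-\xi_t(a))[y^+(a)]\Big)$ for every $a$.\\
  Receive the revealed outcomes and form $R_{t+1}$ by \eqref{eq:record}.\\
}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\begin{formalone}
Let the problem be anchored and $T\ge3600\,\alpha\iota$. Choose
\[
\gamma=\sqrt{\frac{\iota}{\alpha T}},\qquad
\eta=\frac{\gamma}{60\iota},\qquad n=\frac{6\iota}{\eta}.
\]
For every $\nu$, every adaptive adversary, and every $\delta\in(0,1)$,
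Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\le\sqrt{\alpha T}\,\big(420\,\iota^{3/2}+8\ln(1/\delta)\big)
\]
with probability at least $1-\delta$.
\end{formalone}

For smaller $T$ the same bound follows from $\Reg_T\le T$. The proof rests on the
following reduction. Let $\widehat\Reg_T(\Phi)$ be defined like $\Reg_T(\Phi)$, with
the record losses in place of the true losses.

\begin{theorem}[Transfer]\label{thm:transfer}
Let the problem be anchored, let $2/T\le\gamma\le1/2$, and maintain the record
\eqref{eq:record}. Suppose $A_t\sim p_{t,c_t}$, where the distributions $p_{t,c}$ are
determined by the past and satisfy, on every sample path,
\begin{equation}\label{eq:stable}
|p_{t-1,c}(a)-p_{t,c}(a)|\le\frac{\gamma}{10}\Big(p_{t,c}(a)+\frac1{KT}\Big)
\qquad\text{for all }t\ge2,\ c,\ a .
\end{equation}
Then for every $\Phi$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg_T(\Phi)\le\widehat\Reg_T(\Phi)+53\,\gamma\alpha\iota T
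+\frac{8\ln(|\Phi|/\delta)+5}{\gamma}.
\]
\end{theorem}

Different types may use different rules, and the keeper of the record need not know
them. We explain the central identity here and give the full proofs in the appendix.

\paragraph{The record identity.}
Write $\bar p_t=\E_{c\sim\nu}[p_{t,c}]$ and
\[
I_t(a)=\one\{a\in\Nout(A_t)\},\qquad w_t(a)=\bar p_t(\Nin(a)),\qquad
u_t(a)=(1-\gamma)w_t(a)+\gamma/2 .
\]
Fix a type $c$ and an arm $a$, and suppress them. Put
\[
x_t=|\ell_{t,c}(a)-\ell_c(a,o(a))|,\qquad
r_t=|\widehat\ell_{t,c}(a)-\ell_c(a,o(a))| .
\]
The default is an anchor, so these differences never change sign. Hence
\eqref{eq:record} gives $r_1=0$ and
$r_{t+1}-r_t=(1-\gamma)I_t(x_t-r_t)-\gamma r_t$. Define
$\zeta_t=(1-\gamma)(I_t-w_t)(x_t-r_t)$. For any weight $q_t$, setting $g_t=q_t/u_t$ and
rearranging yields
\begin{equation}\label{eq:identity}
q_t(x_t-r_t)=\underbrace{g_t(r_{t+1}-r_t)}_{\textbf{Drift}}
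+\underbrace{\tfrac\gamma2\,g_t(x_t+r_t)}_{\textbf{Fading}}
-\underbrace{g_t\zeta_t}_{\textbf{Noise}} .
\end{equation}

\paragraph{The role of each term.}
After summation by parts, \textbf{Drift} involves only the increments of $g_t$. By
\eqref{eq:stable} it is at most half of \textbf{Fading}, up to boundary and
lower-order terms. In the regret, an arm has a positive weight when the agent plays it
and a negative weight when the comparator does. We chose the defaults so that
\textbf{Fading} is a cost only for weights whose ratios $g_t$ sum to $O(\alpha\iota)$
on average over types. For the other weights it is a gain, and this gain pays for the
variance of \textbf{Noise}.

\paragraph{First-price auctions.}
Let the bids be $0,1/T,\ldots,1$, each with outcomes \emph{win} and \emph{lose}. A type
has a value $v\in[0,1]$ and a nondecreasing $1$-Lipschitz utility $U$ with $U(0)=0$.
Its loss at bid $b$ is $1-U((v-b)_+)\one\{\text{win}\}$. Ties go to lower bids, so it
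never bids above $v$. The problem is anchored. If the winning bid is announced, each
bid reveals its own outcome and that of all higher bids; discarding any further
information gives a graph with $\alpha=1$. Rounding a real bid up to the grid costs at
most $1/T$ per round. One published table of winning probabilities therefore gives
expected regret $O(\sqrt{T\log^3T})$ against the best real bid of each type, without
any bidder disclosing $v$ or $U$.

\section{Conflicting Preferences and Swap Regret}\label{sec:swap}

We now drop the anchors and take $\Y=[d]$ with $d\ge2$. The size of the outcome set
then matters.

\begin{proposition}\label{prop:lower}
There is a graph with $K=2$, $\alpha=1$, and both self-loops on which every forecaster
has expected regret at least $\frac14\min\{T,\lfloor d/2\rfloor\}$ for some population
and some constant outcome sequence.
\end{proposition}

\begin{proof}
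Add the edge $2\to1$ to the self-loops. Draw $i\in[d]$ uniformly. The population has a
single type, which breaks ties in favor of arm~1. Arm~1 always has outcome~1 and loss
$1/2$. Arm~2 always has outcome $i$, and $\ell(2,y)=\one\{y\ne i\}$. The agent plays
arm~2 only if $f_t(2)$ gives $i$ mass above $1/2$, and each forecast does so for at
most one $i$. Fix the forecaster's random seed. Until arm~2 is played, its forecasts
follow a sequence that does not depend on $i$. So with probability at least $1/2$, only
arm~1 is played in the first $\min\{T,\lfloor d/2\rfloor\}$ rounds.
\end{proof}

The dependence on $T$ does not deteriorate, even for a stronger benchmark.

\begin{formaltwo}
Let $\Y=[d]$, let every arm have a self-loop, and put $\lambda=\ln(2KdT)$. There is a
randomized forecaster, depending only on $K,d,T$, with the following property. For
every $\nu$, every fixed sequence $y_1,\ldots,y_T$, and every assignment of a map
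$\phi_c:[K]\to[K]$ to each type,
\[
\E\sum_{t=1}^T\big(\ell_{t,c_t}(A_t)-\ell_{t,c_t}(\phi_{c_t}(A_t))\big)
\le C\,K^{3/2}d^2\lambda^3\sqrt T ,
\]
where $C$ is an absolute constant.
\end{formaltwo}

Thus a random agent in a random round gains only $\widetilde O(K^{3/2}d^2/\sqrt T)$ by
replacing the suggested arm with any function of that arm and of its own type.

\paragraph{The Bayesian forecaster.}
By Lemma~\ref{lem:finite}, it suffices to treat a known prior over
$(\nu,y_1,\ldots,y_T)$. Let $B$ be the least power of two that is at least $dT$. In
round $t$, let $\mu_b$ be the posterior law of $y_t(b)$. Round it to a distribution
$f(b)$ whose entries are multiples of $1/B$ and which satisfies
$\|f(b)-\mu_b\|_1\le d/B\le1/T$.

A \emph{probe} is a triple $j=(b,i,s)$ with $b\in[K]$, $i\in[d]$, and
$s\in\{1,1/2,\ldots,1/B\}$. There are $N=Kd(1+\log_2B)$ probes. Let $f^j$ be $f$ with
$f(b)$ replaced by $(1-s)f(b)+s[i]$. \emph{Experiment} $j$ publishes $f$ or $f^j$ with
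equal probability, and experiment $0$ publishes $f$. Let $\bar\rho_j$ be the posterior
probability that $b$ is played in experiment $j$. For a parameter $\epsilon>0$, the
forecaster runs experiment $j$ with probability
\begin{equation}\label{eq:probe}
\omega_j=\min\Big\{\frac1N,\ \frac{\epsilon}{s\bar\rho_j}\Big\},
\end{equation}
where $\epsilon/0=\infty$, and otherwise runs experiment $0$. A probe attracts some
types to $b$ and repels others. Pairing it with $f$ makes $\bar\rho_j$ account for both
groups. The analysis is in Appendices~\ref{app:ghost} and~\ref{app:swap}.

\section{Conclusion}

The rate $\widetilde O(\sqrt{\alpha T})$ of cross-learning does not require a learner
who sees contexts, knows losses, or picks arms. With common best and worst outcomes,
one perturbed average of a fading record attains it for every population. Without
them, $\sqrt T$ swap regret is still possible, at a polynomial cost in $K$ and $d$. An
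efficient forecaster for the second setting remains open. So do its optimal dependence
on $K$ and $d$, and the extent to which a feedback graph can reduce that dependence.

\appendix

\section{Conventions and Graph Structure}

All functions of types and outcomes are assumed measurable. In Appendices A--D, $\E_t$
conditions on all earlier rounds and on $y_t$. The quantities
$p_{t,c},w_t,u_t,x_t,r_t$ are fixed under $\E_t$. The type and the randomization of
round $t$ are fresh, so $\E_t I_t(a)=w_t(a)$. Consequently,
\begin{equation}\label{eq:noise}
\E_t\zeta_t=0,\qquad|\zeta_t|\le1,\qquad\E_t\zeta_t^2\le u_t(x_t-r_t)^2 .
\end{equation}
Since $\gamma\le1/2$, we also have $2u_t\ge w_t+\gamma$.

\begin{lemma}[{\citealp[Lemma 5]{Alon15}}]\label{lem:alon}
Let $0<\epsilon<1/2$, and let $v\in[\epsilon,1]^K$ satisfy $\sum_av(a)\le1$. Then
\[
\sum_a\frac{v(a)}{v(a)+v(\Nin(a))}\le4\alpha\ln\frac{4K}{\alpha\epsilon}.
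\]
\end{lemma}

Apply this with $v(a)=(\bar p_t(a)+\gamma/K)/2$ and $\epsilon=\gamma/(2K)$. For
$a\in S$ we have $v(a)+v(\Nin(a))\le2v(\Nin(a))\le w_t(a)+\gamma\le2u_t(a)$, and
$\bar p_t(a)\le2v(a)$. Since $\gamma\ge2/T$,
\begin{equation}\label{eq:graphsum}
\sum_{a\in S}\frac{\bar p_t(a)}{u_t(a)}\le16\alpha\ln\frac{8K^2}{\gamma}\le32\alpha\iota .
\end{equation}

\section{Proof of the Transfer Theorem}

\subsection{A single arm}

\begin{lemma}\label{lem:onearm}
Assume the hypotheses of Theorem~\ref{thm:transfer}. Fix $c$, $a$, and
$V\subseteq[K]$, and let $q_t=p_{t,c}(V)$ and $g_t=q_t/u_t(a)$. On every sample path,
\[
\frac\gamma4\sum_tg_t(x_t+r_t)-\frac{|V|}K
\ \le\ \sum_t\big(q_t(x_t-r_t)+g_t\zeta_t\big)
\ \le\ g_T+\frac{5\gamma}4\sum_tg_t+\frac{|V|}K .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\gamma/10$. Summing \eqref{eq:stable} over $\Nin(a)$ and averaging
over types gives $|w_{t-1}-w_t|\le\varepsilon(w_t+1/T)$. Because $1/T\le\gamma/2$, this
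implies $|u_{t-1}-u_t|\le\varepsilon u_t$. Summing \eqref{eq:stable} over $V$ gives
$|q_{t-1}-q_t|\le\varepsilon(q_t+|V|/(KT))$. Using
$u_{t-1}\ge\max\{(1-\varepsilon)u_t,\gamma/2\}$, we obtain
\[
|g_{t-1}-g_t|
\le\frac{|q_{t-1}-q_t|}{u_{t-1}}+\frac{q_t|u_{t-1}-u_t|}{u_{t-1}u_t}
\le\frac{2\varepsilon}{1-\varepsilon}\,g_t+\frac{2\varepsilon}{\gamma}\frac{|V|}{KT}
\le\frac\gamma4g_t+\frac{|V|}{KT}.
\]
Since $r_1=0$, summing \eqref{eq:identity} by parts shows that the middle expression in
the lemma equals
\[
g_Tr_{T+1}+\sum_{t=2}^T(g_{t-1}-g_t)r_t+\frac\gamma2\sum_{t=1}^Tg_t(x_t+r_t).
\]
The second term has absolute value at most $\frac\gamma4\sum_tg_tr_t+|V|/K$. Both bounds
now follow from $x_t,r_t\in[0,1]$.
\end{proof}

\subsection{Summing over arms}

Fix $c$ and $\phi$. Let $V^{\rm out}(a)=\{a\}$ if $\phi(a)\ne a$, and let it be empty
otherwise. Let $V^{\rm in}(a)=\{b\ne a:\phi(b)=a\}$. For all vectors $p$ and $z$,
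\[
\sum_ap(a)\big(z(a)-z(\phi(a))\big)
=\sum_a\big(p(V^{\rm out}(a))-p(V^{\rm in}(a))\big)z(a).
\]
Take $z=\ell_{t,c}-\widehat\ell_{t,c}$. Then $z(a)=x_t(a)-r_t(a)$ on $S$ and
$z(a)=r_t(a)-x_t(a)$ on $\bar S$. Accordingly, set
\[
(V^+(a),V^-(a))=
\begin{cases}
(V^{\rm out}(a),V^{\rm in}(a)),&a\in S,\\
(V^{\rm in}(a),V^{\rm out}(a)),&a\in\bar S,
\end{cases}
\]
and put $q_t^\pm(a)=p_{t,c}(V^\pm(a))$ and $g_t^\pm(a)=q_t^\pm(a)/u_t(a)$. The sets
$V^{\rm out}(a)$ are pairwise disjoint, and so are the sets $V^{\rm in}(a)$. Hence
\begin{equation}\label{eq:mass}
\sum_a(|V^+(a)|+|V^-(a)|)\le2K,\qquad
\sum_a(q_t^++q_t^-)(a)\le2,\qquad
\sum_a(g_t^++g_t^-)(a)\le\frac4\gamma .
\end{equation}

The true regret of $c$ against $\phi$ exceeds its record regret by
\[
X_{c,\phi}=\sum_t\sum_a\big(q_t^+(a)-q_t^-(a)\big)\big(x_t(a)-r_t(a)\big).
\]
Define
\[
\Gamma_t=\sum_ag_t^+(a),\qquad
\Lambda_t=\sum_ag_t^-(a)\big(x_t(a)+r_t(a)\big),\qquad
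Y_t=\sum_a\big(g_t^-(a)-g_t^+(a)\big)\zeta_t(a).
\]
Apply the upper bound of Lemma~\ref{lem:onearm} to each $V^+(a)$ and the lower bound to
each $V^-(a)$. By \eqref{eq:mass},
\begin{equation}\label{eq:pathwise}
X_{c,\phi}\le\frac4\gamma+2+\frac{5\gamma}4\sum_t\Gamma_t-\frac\gamma4\sum_t\Lambda_t
+\sum_tY_t .
\end{equation}

\subsection{The noise}

We have $\E_tY_t=0$ and $|Y_t|\le4/\gamma$. Cauchy--Schwarz, \eqref{eq:mass}, and
\eqref{eq:noise} give
\[
\E_tY_t^2\le2\sum_a\frac{q_t^+(a)+q_t^-(a)}{u_t(a)^2}\,\E_t\zeta_t(a)^2
\le2(\Gamma_t+\Lambda_t),
\]
where we used $(x-r)^2\le\min\{1,x+r\}$ for $x,r\in[0,1]$. Let $\theta=\gamma/8$. Since
$e^z\le1+z+z^2$ for $|z|\le1$, the variable
\[
W_{c,\phi}=\exp\Big(\theta\sum_tY_t-2\theta^2\sum_t(\Gamma_t+\Lambda_t)\Big)
\]
is the final value of a supermartingale started at one. Substituting its definition in
\eqref{eq:pathwise} cancels $\Lambda_t$. As $2\le1/\gamma$,
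\begin{equation}\label{eq:cancel}
X_{c,\phi}\le\frac5\gamma+\frac{3\gamma}2\sum_t\Gamma_t+\frac8\gamma\ln W_{c,\phi}.
\end{equation}
By Fubini's theorem and Markov's inequality,
$\E_{c\sim\nu}\sum_\phi W_{c,\phi}\le|\Phi|/\delta$ with probability at least
$1-\delta$. On this event Jensen's inequality gives
$\E_{c\sim\nu}\max_\phi\ln W_{c,\phi}\le\ln(|\Phi|/\delta)$.

\subsection{The cost of fading}

It remains to bound $\E_{c\sim\nu}\max_\phi\Gamma_t$. For $a\in S$ we have
$q_t^+(a)\le p_{t,c}(a)$ for every $\phi$. By \eqref{eq:graphsum}, these arms
contribute at most $32\alpha\iota$.

For $a\in\bar S$, strong observability gives $w_t(a)=1-\bar p_t(a)$. Those arms with
$\bar p_t(a)\le1/2$ have $u_t(a)\ge1/4$, and their weights $q_t^+(a)$ sum to at most
one. They contribute at most $4$. At most one arm $j\in\bar S$ remains. It satisfies
$q_t^+(j)\le1-p_{t,c}(j)$ for every $\phi$, and the right side has average
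$w_t(j)\le2u_t(j)$. It contributes at most $2$.

Since $\iota>2$, we conclude that
$\E_{c\sim\nu}\max_\phi\Gamma_t\le32\alpha\iota+6\le35\alpha\iota$. Finally,
$\Reg_T(\Phi)\le\widehat\Reg_T(\Phi)+\E_{c\sim\nu}\max_\phi X_{c,\phi}$, so
\eqref{eq:cancel} proves Theorem~\ref{thm:transfer}. \qed

\section{Best Responses to the Forecast}

Use the parameters of Theorem~\ref{thm:main}. The assumption $T\ge3600\alpha\iota$
gives $\eta\ge1/T$ and $2/T\le\gamma\le1/60$. Fix a type $c$ and any realization of the
records. Write
\[
\beta_a=\ell_c(a,y^+(a)),\qquad\sigma_a=\ell_c(a,y^-(a))-\beta_a,\qquad
L_t(a)=\sum_{s\le t}\widehat\ell_{s,c}(a).
\]
Then $p_{t,c}$ is the law, over $\xi$ alone, of the arm that minimizes
\begin{equation}\label{eq:score}
L_t(a)+n\beta_a+\sigma_a\xi(a).
\end{equation}

\begin{lemma}[Record regret]\label{lem:btl}
For every arm $a$, we have
$\sum_t\langle p_{t,c},\widehat\ell_{t,c}\rangle\le L_T(a)+n$.
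\end{lemma}

\begin{proof}
We may compute all the laws $p_{t,c}$ with one common $\xi$. Let $a_t$ minimize
\eqref{eq:score}, and let $F_t$ be the minimum, with $L_0=0$. Then
$F_t\ge F_{t-1}+\widehat\ell_{t,c}(a_t)$. Since $n\beta_a+\sigma_a\xi(a)\in[0,n]$, we
have $F_0\ge0$ and $F_T\le L_T(a)+n$. Sum over $t$ and average over $\xi$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
The distributions $p_{t,c}$ satisfy \eqref{eq:stable}.
\end{lemma}

\begin{proof}
Let $v=\min_a(\beta_a+\sigma_a)$ and $\mathcal U=\{a:\beta_a\le v\}$. Under any
forecast some arm has expected loss at most $v$, so arms outside $\mathcal U$ are never
played. For $a\in\mathcal U$, both $v$ and $\widehat\ell_{t,c}(a)$ lie in
$[\beta_a,\beta_a+\sigma_a]$. Hence
\[
L_t(a)=L_{t-1}(a)+v+\sigma_ah^*_a\qquad\text{for some }|h^*_a|\le1 .
\]

First omit the clipping and restrict the choice to $\mathcal U$. Fix $a\in\mathcal U$.
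For a vector $h$, let $P(h)$ be the probability that $a$ is chosen at time $t-1$ when
the noise is $\xi+h$. The common term $v$ does not affect the choice. The probabilities
at times $t-1$ and $t$ are therefore $P(0)$ and $P(h^*)$.

Let $\varphi$ be the density of one unclipped noise coordinate. By independence,
\[
P(h)=\int\varphi(z-h_a)\prod_{b\in\mathcal U\setminus\{a\}}S_b(z,h_b)\,dz ,
\]
where $S_b(z,h_b)$ is the probability that $a$ is preferred to $b$ given
$\xi(a)+h_a=z$. Suppose $\|h-h'\|_\infty\le1$. The function $\ln\varphi$ is
$\eta$-Lipschitz, so $\varphi(z-h_a')\ge e^{-\eta}\varphi(z-h_a)$. If $\sigma_b=0$,
then $S_b\in\{0,1\}$ and does not depend on $h_b$. If $\sigma_b>0$, then
$S_b=1/(1+ke^{-\eta h_b})$ for some $k>0$ that does not depend on $h_b$. In both cases
Bernoulli's inequality $1+e^\eta x\le(1+x)^{e^\eta}$ gives
$S_b(z,h_b')\ge S_b(z,h_b)^{e^\eta}$. By Jensen's inequality,
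\[
P(h')\ge e^{-\eta}P(h)^{e^\eta}.
\]
Write $P=P(h)$. Using $e^\eta-1\le2\eta$ and $P\ln(1/P)\le\iota P+e^{-\iota}$, we get
\[
P(h)-P(h')\le\eta P+2\eta P\ln(1/P)\le3\eta\iota\,P(h)+\frac\eta{KT}.
\]
This holds for $(h,h')=(0,h^*)$ and for $(h,h')=(h^*,0)$.

The probability that some coordinate is clipped is at most
$2Ke^{-\eta n/2}=2Ke^{-3\iota}\le\eta/(4KT)$. Put $p=p_{t-1,c}(a)$ and $p'=p_{t,c}(a)$.
They differ from $P(0)$ and $P(h^*)$ by at most this amount, so
\[
|p-p'|\le3\eta\iota\max\{p,p'\}+\frac{2\eta}{KT}.
\]
Now $\max\{p,p'\}\le p'+|p-p'|$ and $3\eta\iota\le1/2$. It follows that
$|p-p'|\le6\eta\iota\,(p'+1/(KT))$, and $6\eta\iota=\gamma/10$.
\end{proof}

\section{Assembly of Theorem~\ref{thm:main}}

Lemma~\ref{lem:stability} allows us to apply Theorem~\ref{thm:transfer} to the $K$
constant maps. Lemma~\ref{lem:btl} bounds the record regret by $n$. With probability at
least $1-\delta$,
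\[
\Reg_T\le\frac{360\iota^2}\gamma+53\gamma\alpha\iota T+\frac{8\ln(K/\delta)+5}\gamma
\le\sqrt{\alpha T}\,\big(420\,\iota^{3/2}+8\ln(1/\delta)\big).
\]
This proves Theorem~\ref{thm:main}.

For Proposition~\ref{prop:warm}, the ratio $p_{t-1,c}(a)/p_{t,c}(a)$ lies in
$[e^{-\gamma/20},e^{\gamma/20}]$, so \eqref{eq:stable} holds. The distribution $p_{t,c}$
minimizes $\langle p,L_t\rangle+\frac{20}\gamma\sum_ap(a)\ln p(a)$. The telescoping
argument of Lemma~\ref{lem:btl} thus bounds its record regret by $20\ln(K)/\gamma$.
Apply Theorem~\ref{thm:transfer} and integrate the tail bound. \qed

\section{Information about a Hidden Population}\label{app:ghost}

We turn to Theorem~\ref{thm:swap} and regard $\phi_c$ as part of the type. The letter
$C$ denotes absolute constants. The forecaster uses only the observations
$O_t=(A_t,y_t(A_t))$, and all entries of its forecasts are multiples of $1/B^2$.

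\subsection{Reduction to a finite Bayesian game}

\begin{lemma}\label{lem:finite}
There is a finite set $\mathcal C$ of types with $D:=\ln|\mathcal C|\le CKd^2\lambda$
for which the following holds. Suppose that, for every finitely supported prior on
$(\nu,y_1,\ldots,y_T)$ with $\nu$ supported on $\mathcal C$, some forecaster of the
above kind has Bayesian regret at most $R$. Then one randomized forecaster has regret
at most $R+2$ for all populations and all outcome sequences.
\end{lemma}

\begin{proof}
The choices of a type are determined by its tie-breaking order and by the signs of
$\ell_c(a,z)-\ell_c(b,z')$, for arms $a,b$ and grid distributions $z,z'$. These are at
most $k=K^2(B^2+1)^{2d}$ linear forms in the $Kd$ entries of $\ell_c$. They have at most
$(2k+1)^{Kd}$ sign patterns. Indeed, the maximal number $F(k,r)$ of faces of an
arrangement of $k$ hyperplanes in $\mathbb R^r$ obeys
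$F(k,r)\le F(k-1,r)+2F(k-1,r-1)$.

Call two types equivalent if they have the same signs, order, map $\phi_c$, and
integers $\lfloor T\ell_c(a,i)\rfloor$. Let $\mathcal C$ contain one type from each
class. Then $|\mathcal C|\le(2k+1)^{Kd}K!\,K^K(T+1)^{Kd}$. Replacing every type by its
representative preserves the law of the forecasts and actions, and changes the regret
by at most $2$.

There are finitely many deterministic forecasters. By von Neumann's minimax theorem,
for each finite set of environments over $\mathcal C$, some mixture of them has regret
at most $R$ in all these environments. Each environment imposes a closed constraint on
the compact simplex of mixtures. Hence one mixture meets all the constraints.
\end{proof}

\subsection{Ghost samples}

For nonnegative measures on a finite set, put $\hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use
the following standard facts. This distance does not increase under restriction to a
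subset or under a Markov kernel. Multiplying both measures by a function with values in
$[0,m]$ multiplies it by at most $\sqrt m$. We have $\hel^2(P,Q)\le\|P-Q\|_1$. If both
measures have mass $\rho$, then $\|P-Q\|_1\le2\sqrt\rho\,\hel(P,Q)$. For probability
measures, $\hel^2(P,Q)\le\mathrm{KL}(P\|Q)$.

Fix a prior. Let $c_1',c_2',\ldots$ be \emph{ghosts}: given the environment, they are
i.i.d.\ with law $\nu$ and independent of the play. Write
$\mathbf c_m=(c_1',\ldots,c_m')$.

Fix a round $t$. Until Lemma~\ref{lem:budget}, all probabilities are conditional on the
earlier experiments, forecasts, and observations. Fix an experiment $e$ and an arm $b$,
and let $p_c^e(b)$ be the probability that type $c$ plays $b$ in that experiment. Put
\[
\rho=\sum_c\nu(c)p_c^e(b),\qquad\bar\rho=\E\rho .
\]
Here $\rho$ is random because $\nu$ is. Define two measures of mass $\bar\rho$ on
$\mathcal C\times[d]$ by
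\[
\MM(c,i)=p_c^e(b)\Pr(c_t=c,\ y_t(b)=i),\qquad
\MM'(c,i)=p_c^e(b)\Pr(c_t=c)\,\mu_b(i),
\]
and let $\Delta=\hel^2(\MM,\MM')$. This measures the dependence between the outcome and
the hidden type, among agents who play $b$. With $A_t$ generated by experiment $e$,
define also
\begin{align*}
P(\mathbf c,i)&=\Pr(\mathbf c_m=\mathbf c,\ A_t=b,\ y_t(b)=i),\\
Q(\mathbf c,i)&=\Pr(\mathbf c_m=\mathbf c)\,\Pr(A_t=b,\ y_t(b)=i),
\end{align*}
and $J_m=\hel^2(P,Q)$. This measures the dependence between the ghosts and what the
forecaster actually sees.

\begin{lemma}[Selection by hidden types]\label{lem:ghost}
If $4\lambda\le m\bar\rho\le8\lambda$, then $\Delta\le C(\lambda J_m+e^{-\lambda})$.
\end{lemma}

\begin{proof}
Mark each ghost $c_k'$ independently with probability $p^e_{c_k'}(b)$, and let $\tau$ be
the index of the first marked ghost. Extend both $P$ and $Q$ by the marks of the first
$m$ ghosts. This leaves their distance unchanged. Given the environment, $\tau$ is
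geometric with parameter $\rho$, and the event $A_t=b$ has probability $\rho$ and is
independent of the ghosts and their marks. Write
\[
\pi=\Pr(\tau>m)=\E(1-\rho)^m,\qquad\kappa=\sqrt{J_m}+e^{-\lambda/2},
\]
and let $\widetilde\mu$ be the law of $y_t(b)$ given $A_t=b$.

\emph{Step 1: the event that no ghost is marked.} Splitting according to whether
$\rho\le\lambda/m$,
\[
P(\tau>m)=\E[\rho(1-\rho)^m]\le\frac\lambda m\pi+e^{-\lambda}
\le\frac{\bar\rho\pi}4+e^{-\lambda}.
\]
On the other hand $Q(\tau>m)=\bar\rho\pi$, and
$\sqrt{Q(\tau>m)}\le\sqrt{P(\tau>m)}+\sqrt{J_m}$. Therefore
\begin{equation}\label{eq:unmarked}
\sqrt{\bar\rho\pi}\le2\kappa,\qquad\sqrt{P(\tau>m)}\le2\kappa .
\end{equation}

\emph{Step 2: the first marked ghost replaces the hidden type.} Restrict to
$\tau\le m$ and retain only $(c_\tau',i)$. The image of $P$ is
\[
P_1(c,i)=\E\big[\nu(c)p_c^e(b)\,(1-(1-\rho)^m)\,\one\{y_t(b)=i\}\big].
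\]
It is dominated by $\MM$, and the missing mass is $P(\tau>m)$. Thus
$\hel(\MM,P_1)\le2\kappa$. The image of $Q$ is a product $\chi\otimes\widetilde\mu$, so
$\hel(\MM,\chi\otimes\widetilde\mu)\le3\kappa$. Let $\chi_0$ be the marginal of $\MM$ on
$\mathcal C$. Taking marginals gives $\hel(\chi_0,\chi)\le3\kappa$. By the triangle
inequality,
\begin{equation}\label{eq:product}
\hel(\MM,\chi_0\otimes\widetilde\mu)\le6\kappa .
\end{equation}

\emph{Step 3: the waiting time removes the selection bias.} Multiply $P$ and $Q$ by
$\min\{\tau,m\}$ and retain only $i$. Since
$\rho\,\E[\min\{\tau,m\}\mid\nu]=1-(1-\rho)^m$, the image of $P$ is
\[
P_2(i)=\E\big[(1-(1-\rho)^m)\,\one\{y_t(b)=i\}\big].
\]
It is dominated by $\mu_b$, with missing mass $\pi$. The image of $Q$ is
$z\widetilde\mu$ for a scalar $z\ge0$. Hence
$\hel(\mu_b,z\widetilde\mu)\le\sqrt\pi+\sqrt{mJ_m}$. Comparing total masses shows that
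$\hel(z\widetilde\mu,\widetilde\mu)=|\sqrt z-1|$ obeys the same bound. Since
$\MM'=\chi_0\otimes\mu_b$, we obtain from \eqref{eq:unmarked} that
\[
\hel(\chi_0\otimes\widetilde\mu,\MM')=\sqrt{\bar\rho}\,\hel(\widetilde\mu,\mu_b)
\le2\sqrt{\bar\rho\pi}+2\sqrt{m\bar\rho J_m}\le4\kappa+6\sqrt{\lambda J_m}.
\]
Together with \eqref{eq:product}, this gives
$\sqrt\Delta\le10\kappa+6\sqrt{\lambda J_m}$.
\end{proof}

We now display the dependence on $(e,b)$. Let $\omega_e$ be the probability of running
experiment $e$ in round $t$, and put
\[
\mathcal I_t=\sum_e\omega_e\sum_b\bar\rho(e,b)\,\Delta(e,b).
\]

\begin{lemma}[Information budget]\label{lem:budget}
$\E\sum_{t=1}^T\mathcal I_t\le C\lambda^3D$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of powers of two in $[1,8\lambda e^\lambda]$, so that
$|\mathcal M|\le C\lambda$. If $\bar\rho>e^{-\lambda}$, some $m\in\mathcal M$ satisfies
the hypothesis of Lemma~\ref{lem:ghost}, and $\bar\rho\le8\lambda/m$. Otherwise
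$\Delta\le2\bar\rho\le2e^{-\lambda}$. In both cases
\[
\bar\rho\,\Delta\le C\lambda^2\sum_{m\in\mathcal M}\frac{J_m}m+C\bar\rho\,e^{-\lambda}.
\]
The sum $\sum_bJ_m(e,b)$ is the squared distance between the joint law of
$(\mathbf c_m,O_t)$ in experiment $e$ and the product of its marginals. It is at most
the mutual information between $\mathbf c_m$ and $O_t$ in that experiment. Given the
history, the experiment is drawn independently of the environment and the ghosts. So
$\sum_e\omega_e\sum_bJ_m(e,b)$ is at most the conditional information that the
experiment, forecast, and observation of round $t$ carry about $\mathbf c_m$. By the
chain rule, its expected sum over $t$ is at most the entropy of $\mathbf c_m$, which is
at most $mD$. Since $\sum_b\bar\rho(e,b)=1$, we conclude that
\[
\E\sum_t\mathcal I_t\le C\lambda^2|\mathcal M|D+CTe^{-\lambda}\le C\lambda^3D .\qedhere
\]
\end{proof}

\section{Assembly of Theorem~\ref{thm:swap}}\label{app:swap}

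Use the forecaster \eqref{eq:probe} and condition on the history before round $t$. Let
$v_c=\min_a\ell_c(a,f(a))$. With $c=c_t$, the regret of the round is
\[
\underbrace{\ell_{t,c}(A_t)-\ell_c(A_t,f(A_t))}_{\textbf{Forecast}}
+\underbrace{\ell_c(A_t,f(A_t))-v_c}_{\textbf{Probing}}
+\underbrace{v_c-\ell_{t,c}(\phi_c(A_t))}_{\textbf{Comparator}} .
\]

\paragraph{Forecast term.}
Replacing $f$ by $\mu$ costs at most $1/T$. After this replacement, the contribution of
arm $b$ in experiment $e$ is $\sum_{c,i}(\MM-\MM')(c,i)\,\ell_c(b,i)$. This is at most
$2\sqrt{\bar\rho\Delta}\le\epsilon+\bar\rho\Delta/\epsilon$. Hence
\[
\E[\textbf{Forecast}]\le1/T+K\epsilon+\mathcal I_t/\epsilon .
\]

\paragraph{Probing term.}
This term vanishes when $f$ is published. Consider $f^j$ with $j=(b,i,s)$. A type that
plays $b$ under neither $f$ nor $f^j$ makes the same choice under both, and its term is
zero. For any other type the term is at most $s$, because only the forecast loss of $b$
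moves, and by at most $s$. These types have total probability at most $2\bar\rho_j$, and
experiment $j$ publishes $f^j$ half of the time. By \eqref{eq:probe},
\[
\E[\textbf{Probing}]\le\sum_{j=(b,i,s)}\omega_j\,s\,\bar\rho_j\le N\epsilon .
\]

\paragraph{Comparator term.}
Let $k_c(b)$ be the probability, over the forecaster's draw, that $\phi_c$ sends the
choice of type $c$ to $b$. Then $\sum_bk_c(b)=1$. That draw is independent of
$(c_t,y_t)$, so
\[
\E[\textbf{Comparator}]
=\sum_{c,b}k_c(b)\,\E\big[\one\{c_t=c\}\,(v_c-\ell_c(b,y_t(b)))\big].
\]
Fix $(c,b)$, and let $i$ minimize $\ell_c(b,\cdot)$. Put
\[
z_{c,b}(y)=\ell_c(b,y)-\ell_c(b,i)\in[0,1],\qquad
\theta_{c,b}=v_c-\ell_c(b,i)\le z_{c,b}(f(b)).
\]
Then $v_c-\ell_c(b,y)=\theta_{c,b}-z_{c,b}(y)$. Pairs with $\theta_{c,b}\le0$ contribute
nothing positive, and we drop them. For any other pair, let $s$ be the smallest scale
with $(1-s)z_{c,b}(f(b))<\theta_{c,b}$. The scale $s=1$ always qualifies. Assign the
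pair to the probe $j=(b,i,s)$.

Under $f^j$, arm $b$ has forecast loss strictly below $v_c$, so $p_c^j(b)\ge1/2$.
Moreover,
\[
\theta_{c,b}\le(1-s/2)\,z_{c,b}(f(b))+1/T\le(1-s/2)\,z_{c,b}(\mu_b)+2/T .
\]
The first inequality follows from the minimality of $s$ if $s>1/B$, and from
$\theta_{c,b}\le z_{c,b}(f(b))$ if $s=1/B$.

For a probe $j=(b,i,s)$, write $\MM_j,\MM_j',\Delta_j$ for the quantities of experiment
$j$ and arm $b$. Let $\psi_j(c,y)=k_c(b)z_{c,b}(y)/p_c^j(b)$ if $(c,b)$ is assigned to
$j$, and $\psi_j(c,y)=0$ otherwise. Then $0\le\psi_j\le2$, and
\[
\E[\textbf{Comparator}]\le\frac2T+\sum_jX_j,\qquad
X_j=\sum_{c,y}\psi_j(c,y)\big((1-s/2)\MM_j'(c,y)-\MM_j(c,y)\big).
\]
We bound $X_j$ in two ways. First,
$X_j\le2\|\MM_j-\MM_j'\|_1\le4\sqrt{\bar\rho_j\Delta_j}$. Second, for $h>0$ and real
$x,x'$,
\[
(1-h)x^2-x'^2=-hx^2+2x(x-x')-(x-x')^2\le(x-x')^2/h .
\]
Taking $h=s/2$, $x=\sqrt{\MM_j'}$, and $x'=\sqrt{\MM_j}$ gives $X_j\le4\Delta_j/s$. Use
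the first bound if $\omega_j=1/N$ and the second if $\omega_j=\epsilon/(s\bar\rho_j)$.
In either case $X_j\le N\epsilon+4\omega_j\bar\rho_j\Delta_j/\epsilon$. Therefore
\[
\E[\textbf{Comparator}]\le2/T+N^2\epsilon+4\mathcal I_t/\epsilon .
\]

\paragraph{Conclusion of the proof.}
Add the three bounds, sum over rounds, and apply Lemma~\ref{lem:budget}. The Bayesian
regret is at most
\[
3+3N^2\epsilon T+C\lambda^3D/\epsilon .
\]
Choose $\epsilon=\sqrt{\lambda^3D/(N^2T)}$. Since $N\le CKd\lambda$ and
$D\le CKd^2\lambda$, the bound is at most $CK^{3/2}d^2\lambda^3\sqrt T$ for every prior.
Lemma~\ref{lem:finite} completes the proof of Theorem~\ref{thm:swap}. \qed

\end{document}
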